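# Rounds of adaptivity versus scalar products in the discretization of ill-posed equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how the amount of discrete information needed for a linear ill-posed equation $Ax=y$ depends on the number $R$ of rounds in which it may be requested. Let $A$ and $A^*$ be smoothing of order $r$ in a Sobolev-type scale of dimension $s$, and let the solution satisfy a source condition of known order $0<\nu\le 1/2$. Put $h=\delta^{1/(2\nu+1)}$, where $\delta$ is the noise level. For $r\ne s$, deterministic methods reach the optimal order of accuracy with

$$N\sim (Rh)^{-2s/r}+h^{-s/r}+h^{-2s/(r+s)}$$

scalar products $(\psi,A\varphi)$, and arbitrary linear functionals of $A$ cannot lower this order. For $r=s$ the same holds up to a squared logarithm. For $R\le c\,h^{-s/(3r+s)}$, randomization saves at most a factor of order $R^2$. Hence a saving over the full Galerkin matrix by a power of $\delta$ is possible, but it requires a number of rounds that grows like a power of $1/\delta$.

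## 1 Introduction

We study the cost of discretizing an operator equation of the first kind

$$Ax=y \tag{1}$$

with data $y^\delta$, $\|y-y^\delta\|\le\delta$. Under a source condition of order $\nu\le 1/2$, Tikhonov-Phillips regularization with $\sqrt\alpha=h=\delta^{1/(2\nu+1)}$ has the optimal error $O(\delta^{2\nu/(2\nu+1)})$. A numerical method sees only finitely many scalar products $(\psi,A\varphi)$, and one wants to keep their number small.

For operators of smoothness $r$ in dimension $s$, the estimates in [13] show that a full Galerkin matrix with $O(h^{-2s/r})$ entries is sufficient if $\nu$ is known. Maaß, Pereverzev, Ramlau and Solodky [6] treat unknown $\nu$. They enlarge a hyperbolic cross of matrix entries each time $\alpha$ is decreased, and so collect their information in $O(\log\delta^{-1})$ rounds. The level of discretization is also tied to $\alpha$ in [7]. The optimization of Galerkin information is studied in [8, 11, 12].

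Each round has to wait for the results of the preceding one, whereas the scalar products within a round can be computed in parallel. This raises the question of what a given number of rounds can save when the scalar products may be chosen freely.

We answer it for the class of equations in [6] with $0<\nu\le1/2$. For the lower bounds we assume an inverse estimate, which holds in Sobolev scales. For deterministic methods, known $\nu$ and $r\ne s$, the minimal number of scalar products in $R$ rounds has the order

$$N_*(\delta,R)=(Rh)^{-2s/r}+h^{-s/r}+h^{-2s/(r+s)} \tag{2}$$

(Theorems 1 and 3). For $r=s$ a factor $\log^2(2R)$ on the last two terms remains undecided. Randomized methods need at least $cR^{-2}(Rh)^{-2s/r}$ scalar products when $R\le c\,h^{-s/(3r+s)}$ (Theorem 4). Whether the factor $R^{-2}$ can be removed is left open.

In particular, with logarithmically many rounds, no sparsity pattern, change of basis or random sketch improves on $h^{-2s/r}$ by more than logarithmic factors. Theorem 2 gives a version of the algorithm for unknown $\nu$. We count information only, not arithmetic operations, and the elements $\varphi,\psi$ in our algorithm are in general not basis functions.

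The lower bounds rest on two statements about $n\times n$ linear systems, Lemmas 4 and 5. Earlier bounds for such systems count matrix-vector products, for deterministic methods [9, 10] or randomized ones [2, 14]. Sequential evaluations of a quadratic form are treated in [3]. In our setting one round may contain far more than $n$ arbitrary linear measurements. For this model, [4] shows that about $\log n/\log\log n$ rounds are needed to recover a noisy matrix of low rank from subquadratically many measurements. Lemma 4 shows that a deterministic solver with at most $cn^2$ measurements needs a number of rounds proportional to the condition number, for condition numbers up to order $n$. Lemma 5 gives a related bound for randomized methods.

## 2 Notation and basic assumptions

Let $H$ be a real Hilbert space, $H^r\subset H$ a normed subspace, $r,s>0$, and $V_0\subset V_1\subset\dots$ subspaces with orthogonal projections $P_j$ such that

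$$\dim V_j\sim 2^{sj},\qquad \|I-P_j\|_{H^r\to H}\le c_r2^{-rj}. \tag{3}$$

As in [6], the class $\Phi^{r,\nu}_{\gamma,\rho}$ consists of the equations (1) with

$$\|A\|_{H\to H^r}+\|A^*\|_{H\to H^r}\le\gamma,\qquad y=Ax^\dagger,\quad x^\dagger=(A^*A)^\nu v,\quad \|v\|\le\rho. \tag{4}$$

Throughout, $0<\nu\le1/2$, and we write

$$p=r/s,\quad \mu=2\nu,\quad h=\delta^{1/(1+\mu)},\quad h_j=2^{-rj},\quad \gamma_r=c_r\gamma .$$

The optimal order of accuracy is then $h^\mu=\delta/h$. The interpolation inequality gives

$$|(e,x^\dagger)|\le\rho\|Ae\|^\mu\|e\|^{1-\mu},\qquad e\in H. \tag{5}$$

For the lower bounds only, we assume that for every $n$ there is an $n$-dimensional space $U_n\subset H^r$ with

$$\|v\|_{H^r}\le Cn^p\|v\|,\qquad v\in U_n. \tag{6}$$

For example, (3) and (6) hold for $H=L_2([0,1]^s)$ and $H^r=W_2^r([0,1]^s)$, with piecewise polynomials as $V_j$ and trigonometric polynomials as $U_n$. We identify an $n\times n$ matrix with an operator on $U_n$ that vanishes on $U_n^\perp$. By (6) there is $c_0>0$ such that every matrix of norm at most $c_0n^{-p}$ satisfies the first condition in (4).

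A *method with $R$ rounds* is given $\delta$ and $y^\delta$. In each round it submits a finite list of linear functionals and receives their values at $A$. The list may depend on $y^\delta$ and on the answers from earlier rounds. Finally it returns an element $\hat x\in H$. Its cost is the total number of functionals.

Fix a constant $K$. Let $N^{\rm det}(\delta,R)$ be the least worst-case cost of a deterministic method with at most $R$ rounds such that

$$\|\hat x-x^\dagger\|\le Kh^\mu \tag{7}$$

for all equations in $\Phi^{r,\nu}_{\gamma,\rho}$ and all admissible data. The number $N^{\rm ran}(\delta,R)$ is defined in the same way for measurable randomized methods that satisfy (7) with probability at least $1/2$ on each input. By stopping a method when necessary, we may assume that it respects its bounds on cost and rounds on all inputs.

Our algorithms use only scalar products $(\psi,A\varphi)$ and $(\psi,y^\delta)$, and we count both kinds. The noise level is assumed sufficiently small. Constants $c,C$ may depend on the class and on $K$, but never on $\delta$ or $R$. In finite dimensions, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm.

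## 3 The standard projection method at a fixed level

Put $A_j=P_jAP_j$. By (3) and (4),

$$\|A-A_j\|\le\|(I-P_j)A\|+\|A(I-P_j)\|\le\gamma_rh_j. \tag{8}$$

On $H\times H$ consider the skew-adjoint operator $S_j(x,u)=(-A_j^*u,A_jx)$ and the equation

$$(h_jI+S_j)z_j=f_j,\qquad f_j=(0,P_jy^\delta). \tag{9}$$

Its solution lies in $V_j\times V_j$, and its first component is the Tikhonov-Phillips approximation $(h_j^2I+A_j^*A_j)^{-1}A_j^*y^\delta$. Skew-adjointness gives $\|(h_jI+S_j)^{-1}\|\le h_j^{-1}$. The following estimate is a variant of those in [13].

**Lemma 1** *Let $z^\dagger=(x^\dagger,0)$ and $\varepsilon_j=h_j^\mu+\delta/h_j$. Then $\|z_j-z^\dagger\|\le C_1\varepsilon_j$, with $C_1$ independent of $\nu$.*

*Proof.* We have
$$(h_jI+S_j)(z_j-z^\dagger)=\big(-h_jx^\dagger,\;P_j(y^\delta-y)+P_jA(I-P_j)x^\dagger\big).$$
For a self-adjoint contraction $T$, (5) implies $\|Tx^\dagger\|\le\rho\|AT\|^\mu$. With $T=I-P_j$, the second component on the right is therefore bounded by $\delta+\rho(\gamma_rh_j)^{1+\mu}$.

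The contribution of the first component to $z_j-z^\dagger$ has norm $\|Tx^\dagger\|$ with $T=h_j(h_j^2I+A_j^*A_j)^{-1/2}$. For this $T$, (8) gives $\|AT\|\le(1+\gamma_r)h_j$. ∎

Let $L$ be the least integer with $h_L\le h$. Then $\varepsilon_L\le Ch^\mu$. Thus one round with $O(2^{2sL})=O(h^{-2/p})$ scalar products yields the optimal accuracy.

## 4 An adaptive scheme with a prescribed number of rounds

We assemble $A_m$ only at a coarse level $m$ and write

$$S_j=S_m+\sum_{\ell=m+1}^jD_\ell,\qquad D_\ell=S_\ell-S_{\ell-1},\qquad \|D_\ell\|\le\lambda_\ell:=2^{r+1}\gamma_rh_\ell .$$

One product of $D_\ell$ with a known vector takes one round and at most $4\dim V_\ell$ scalar products. Fine levels are expensive but have small norm, so they will be used less often. Using operators at different frequencies is the idea of sliding methods [5]. The update (11) below is Tseng's forward-backward-forward correction [15].

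Let $k_{m+1},\dots,k_j$ be powers of two, $T=\max k_\ell$, and $z^0\in V_j\times V_j$. Set $w_\ell=z^0$ for all $\ell$. For $t=1,\dots,T$, determine $z^t$ from

$$(h_jI+S_m)z^t+\sum_\ell\big[D_\ell w_\ell+\lambda_\ell(z^t-w_\ell)\big]=f_j. \tag{10}$$

For each $\ell$, the steps are divided into $k_\ell$ consecutive blocks of equal length. At the end of such a block, let $\bar z$ be the mean of its iterates and replace $w_\ell$ by

$$w_\ell^+=\bar z-\lambda_\ell^{-1}D_\ell(\bar z-w_\ell). \tag{11}$$

The result is $\hat z=T^{-1}\sum_{t=1}^Tz^t$. This uses at most $2T$ rounds and $2k_\ell$ products with each $D_\ell$.

**Lemma 2** *The iteration (10), (11) satisfies*
$$\|(h_jI+S_j)\hat z-f_j\|\le2\Big(\sum_\ell\frac{\lambda_\ell}{k_\ell}\Big)\|z^0-z_j\|.$$

*Proof.* Write $z=z_j$. Subtract (9) from (10) and take the inner product with $z^t-z$. This gives
$$h_j\|z^t-z\|^2+\sum_\ell g_\ell(z^t)=0,\qquad g_\ell(\zeta)=\big(D_\ell(w_\ell-z)+\lambda_\ell(\zeta-w_\ell),\,\zeta-z\big).$$
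Fix $\ell$ and one of its blocks, and drop the index. By (11),
$$Dw+\lambda(\bar z-w)=D\bar z+\lambda(w^+-w). \tag{12}$$
Since $g$ is convex and $D$ is skew-adjoint, the mean of $g(z^t)$ over the block is at least
$$g(\bar z)=\lambda(w^+-w,\bar z-z)=\tfrac\lambda2\big(\|w^+-z\|^2-\|w-z\|^2+\|w-\bar z\|^2-\|w^+-\bar z\|^2\big).$$
Here $\|w^+-\bar z\|\le\|w-\bar z\|$. Averaging over all steps, we find that the final values $w_\ell^*$ satisfy
$$\sum_\ell\frac{\lambda_\ell}{k_\ell}\|w_\ell^*-z\|^2\le\sum_\ell\frac{\lambda_\ell}{k_\ell}\|z^0-z\|^2 .$$
On the other hand, averaging (10) and using (12) gives
$$(h_jI+S_j)\hat z-f_j=\sum_\ell\frac{\lambda_\ell}{k_\ell}(z^0-w_\ell^*).$$
The assertion follows from the triangle and Cauchy-Schwarz inequalities. ∎

The adaptive scheme has the following form.

1. Given: a starting level $j_0$ and coarse levels $0\le m_j\le j$, with $m_{j_0}=j_0$.
2. For $j=j_0,j_0+1,\dots$, put $m=m_j$ and proceed as follows.

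   (a) Request the coefficients of $A_m$ and $P_jy^\delta$ that are not yet known.

   (b) If $m=j$, put $\hat z_j=z_j$.

   (c) Otherwise let $\omega_\ell=\min\{(\ell-m)^2,(j+1-\ell)^2,j-m\}$, and let $k_\ell\ge1$ be the least power of two not below $20\cdot2^r\omega_\ell\lambda_\ell/h_j$. Compute $\hat z_j$ by (10), (11), starting from $z^0=\hat z_{j-1}$.

We write $\hat z_j=(\hat x_j,\hat u_j)\in V_j\times V_j$.

**Lemma 3** *For all $j\ge j_0$,*
$$\|\hat z_j-z^\dagger\|\le4C_1\varepsilon_j,\qquad\|(h_jI+S_j)\hat z_j-f_j\|\le3C_1h_j\varepsilon_j. \tag{13}$$
*Step (c) takes $O(2^{r(j-m)})$ rounds. It uses $O(2^{sj})$ scalar products if $r<s$, $O(2^{r(j-m)+sm})$ if $r>s$, and $O((j-m)^22^{sj})$ if $r=s$.*

*Proof.* In case (b), (13) follows from Lemma 1. In case (c) we have $\sum\omega_\ell^{-1}<5$, so $2\sum\lambda_\ell/k_\ell\le2^{-r-1}h_j$. Also $\varepsilon_{j-1}\le2^r\varepsilon_j$. By induction and Lemmas 1 and 2, the residual is at most
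$$2^{-r-1}h_j(4C_1\varepsilon_{j-1}+C_1\varepsilon_j)\le3C_1h_j\varepsilon_j .$$
Hence $\|\hat z_j-z_j\|\le3C_1\varepsilon_j$, which proves (13).

Finally, $k_\ell\le C2^{r(j-\ell)}\omega_\ell$. The counts follow by taking the maximum of the $k_\ell$ and the sum of the $2^{s\ell}k_\ell$. ∎

**Theorem 1** *Assume (3), let $0<\nu\le1/2$ be known, and let $K$ be sufficiently large. Then for all $R\ge1$,*
$$N^{\rm det}(\delta,R)\le C\begin{cases}N_*(\delta,R),&r\ne s,\\ (Rh)^{-2}+h^{-1}\log^2(2R),&r=s.\end{cases}$$
*These bounds are attained with scalar products alone.*

*Proof.* Take $m_j=j_0=m$ for all $j$ and return $\hat x_L$. By (13), it satisfies (7). The number of rounds is one if $m=L$, and at most $C2^{r(L-m)}$ in general. We can therefore choose $0\le m\le L$ so that at most $R$ rounds are used and
$$2^{r(L-m)}\sim\kappa:=\min\{R,h^{-1/(p+1)}\}.$$
Then $2^{sm}\sim(\kappa h)^{-1/p}\ge\kappa$. For $r\ne s$, summation over $j$ bounds the cost by
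$$C\big(2^{2sm}+2^{sL}+\kappa2^{sm}\big)\le C\big((\kappa h)^{-2/p}+h^{-1/p}\big)\le CN_*(\delta,R).$$
For $r=s$, the steps (c) together cost $O((L-m)^22^{sL})$. ∎

We now choose the final level a posteriori. Fix $0<\vartheta\le1/(p+1)$, and put $j_0=0$ and $m_j=j-\lfloor\vartheta j\rfloor$. Let $L'$ be the least integer with $h_{L'}\le\delta$.

At level $j$ we need a number $d_j$ that agrees with $\|P_{L'}(A\hat x_j-y^\delta)\|$ up to a factor $2$. The exact value takes $O(\delta^{-1/p})$ scalar products. Alternatively, let $d_j^2$ be the mean of $(g,A\hat x_j-y^\delta)^2$ over $\lceil C\log\delta^{-1}\rceil$ fresh standard Gaussian elements $g\in V_{L'}$. By the chi-square tail bounds, these estimates are valid for all $j\le L'$ with probability at least $1-\delta$.

We stop at the first $j$ with
$$d_j+h_j\|\hat u_j\|+\|h_j\hat x_j-A_j^*\hat u_j\|\le d\,\delta. \tag{14}$$

**Theorem 2** *Assume (3) and $r\ne s$. There is a constant $d$, independent of $\nu$, such that the following holds on every class $\Phi^{r,\nu}_{\gamma,\rho}$ with $0<\nu\le1/2$.*

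*With Gaussian estimates $d_j$, and with probability at least $1-\delta$, the scheme stopped by (14) has error $O(h^\mu)$ and uses $O(h^{-\vartheta})$ rounds and $O(N_*(\delta,h^{-\vartheta}))$ scalar products. With exact values $d_j$, the same holds deterministically at an additional cost of $O(\delta^{-s/r}\log\delta^{-1})$.*

*Proof.* By (13), the last two terms of (14) and $\|P_j(A\hat x_j-y^\delta)\|$ are $O(h_j\varepsilon_j)$. By (8),
$$\|(I-P_j)(A\hat x_j-y^\delta)\|\le\gamma_rh_j\|\hat x_j-x^\dagger\|+\delta .$$
So the left side of (14) is at most $C_2(h_j^{1+\mu}+\delta)$, with $C_2$ independent of $\nu$. For $d=2C_2$, the scheme stops at some $j\le L$.

Put $e=\hat x_j-x^\dagger$. We have $\|e\|\le C$ by (13). Hence (8) and (14) give $\|Ae\|\le C\delta$. They also show that
$$\hat x_j=A^*w+e',\qquad w=\hat u_j/h_j,\qquad\|w\|\le C\delta/h_j^2,\qquad\|e'\|\le C\delta/h_j .$$
By (5),
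$$\|e\|^2=(Ae,w)+(e,e')-(e,x^\dagger)\le C\big(\delta^2h_j^{-2}+\delta h_j^{-1}\|e\|+\delta^\mu\|e\|^{1-\mu}\big).$$
Since $h_j\ge h_L\ge2^{-r}h$, this implies $\|e\|\le Ch^\mu$.

The bound on $\vartheta$ ensures $r(j-m_j)\le sm_j$. Thus level $j$ takes $O(2^{r\vartheta j})$ rounds and, apart from $d_j$, uses $O(2^{2s(1-\vartheta)j}+2^{sj})$ scalar products. Summation over $j\le L$ gives the stated counts. The $O(\log^2\delta^{-1})$ Gaussian scalar products are absorbed in $h^{-1/p}$. ∎

## 5 Complexity of deterministic adaptive discretization

As in the resisting-oracle arguments of [9, 10], we build a tridiagonal matrix in a basis that is chosen while the method runs. Here the functionals are too numerous for a new link of the chain to be orthogonal to all of them. Each link therefore needs a correction. We absorb these corrections into a change of inner product and show that this change stays small.

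**Lemma 4** *There are absolute constants $c_1,C_3>0$ with the following property. Let $b\in\mathbb R^n$ be a unit vector and $k$ an integer with $1\le k\le c_1n$. Let a deterministic method request at most $q\le c_1n^2$ linear functionals of an $n\times n$ matrix in at most $R$ rounds, and suppose that*
$$R\le k\quad\text{or}\quad q\le kn/8. \tag{15}$$
*Then there are symmetric matrices $M,M'$ that produce the same answers, have norm at most $4$, have inverses of norm at most $C_3k$, and satisfy*
$$|M^{-1}b|,\ |M'^{-1}b|\le3\sqrt k,\qquad|M^{-1}b-M'^{-1}b|\ge\sqrt k .$$

*Proof.* We identify functionals with symmetric matrices through the Frobenius inner product, and write $u\vee v=uv^T+vu^T$. Put $\eta=1/60$. Let $\theta>0$ be a small absolute constant, to be fixed below. In this proof all constants are absolute.

Let $W$ be a space of symmetric matrices with orthogonal projection $\Pi_W$ and orthonormal basis $\{Q_i\}$. The quadratic form $u\mapsto\|\Pi_W(v\vee u)\|_F^2$ has trace $\tau(v)=4\sum_i|Q_iv|^2$. Call a unit vector $v$ *light* for $W$ if $\tau(v)\le\theta^2n/4$. The form $\tau$ itself has trace $4\dim W$. Counting large eigenvalues gives two facts.

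(A) If $v$ is light, then $\|\Pi_W(v\vee u)\|_F\le\theta|u|$ on a subspace of codimension at most $n/4$.

(B) If $\dim W\le\theta^2n^2/64$, then all unit vectors in some subspace of codimension at most $n/4$ are light.

*The state before step $j$.* We maintain a symmetric matrix $B_j$ and vectors $e_i,a_i$, $0\le i\le j$, with
$$\|B_j-I\|\le\tfrac1{10},\qquad a_i=B_je_i,\qquad(a_i,e_l)=\delta_{il}, \tag{16}$$
and we put
$$M_j=B_j+\sum_{i<j}a_i\vee a_{i+1}.$$
All answers given so far agree with $M_j$. The answered functionals lie in a space $W_j$, except for a list $X_j$ of at most $n/8$ of them. The space $W_j$ also contains $e_i\vee\mathbb R^n$ for $i<j$. Finally, there is a unit vector $u_j$, light for $W_j$, such that $a_j$ is within $6\theta$ of a multiple of $u_j$.

Initially $B_0=I$, $e_0=a_0=u_0=b$, $W_0=\{0\}$, and $X_0$ is empty.

Write $\Gamma_i=B_{i+1}-B_i$ and $Z_j=\Gamma_{j-3}+\Gamma_{j-6}+\dots$, omitting negative indices. Then
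$$B_j=I+Z_j+Z_{j+1}+Z_{j+2}.$$
Let $F_j$ be spanned by the eigenvectors of $Z_j$ whose eigenvalues have modulus greater than $\eta$. Note that $F_{j+2}$ is known before step $j$.

*Step $j$.* Inspect the next list submitted by the method, without answering it. The list is empty if the method has finished. Let $W_{j+1}$ be spanned by this list and by
$$W_j,\qquad X_j,\qquad e_j\vee\mathbb R^n,\qquad F_{j+2}\vee\mathbb R^n .$$
We verify below that (B) applies to $W_{j+1}$.

Put $v=u_j/(u_j,e_j)$. Since $(a_j,e_j)=1$ and $|a_j|,|e_j|\le1.1$, this is well defined for small $\theta$, with $|v-a_j|\le C\theta$ and $|v|\le2$. Define linear functions of $u\in\mathbb R^n$ by
$$Y(u)=(I-\Pi_{W_j})(v\vee u),\qquad a(u)=Y(u)e_j,\qquad\Gamma(u)=Y(u)-a_j\vee a(u).$$
Choose a unit vector $u$ that lies in the subspace (A) for $u_j,W_j$, lies in the subspace (B) for $W_{j+1}$, and satisfies
$$Y(u)\perp X_j,\qquad u\perp e_j,\qquad a(u)\perp e_j,\qquad\Gamma(u)\perp Z_j .$$
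This is possible because there are at most $5n/8+3<n$ homogeneous linear conditions.

We have $(v\vee u)e_j=u$ and $\|\Pi_{W_j}(v\vee u)\|_F\le2\theta$. Hence
$$|a(u)-u|\le3\theta,\qquad\|\Gamma(u)\|_F\le C\theta .$$
Fix $\theta\le1/100$ so small that the last bound is at most $\eta/2$.

For $i<j$ we have $Y(u)e_i=0$, and so $a(u)\perp e_i$ by symmetry. Together with (16) and $a(u)\perp e_j$, this gives $\Gamma(u)e_i=0$ for all $i\le j$.

The continuous function
$$t\mapsto t^2\big(a(u),(B_j+t\Gamma(u))^{-1}a(u)\big)$$
is below $1$ at $t=1/2$ and above $1$ at $t=2$. Choose $t$ in between at which it equals $1$, and set
$$\Gamma_j=t\Gamma(u),\quad B_{j+1}=B_j+\Gamma_j,\quad a_{j+1}=ta(u),\quad e_{j+1}=B_{j+1}^{-1}a_{j+1},\quad u_{j+1}=u .$$
The identities in (16) persist, and $|a_{j+1}-tu_{j+1}|\le6\theta$. Moreover, $M_{j+1}-M_j=Y_j:=tY(u)$ is orthogonal to $W_j$ and $X_j$. Thus all earlier answers remain correct.

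Now answer the inspected list according to $M_{j+1}$. Continue to answer further complete rounds according to $M_{j+1}$ as long as these further rounds contain at most $n/8$ functionals altogether. They form the list $X_{j+1}$.

*The bounds on $B_j$ and $W_j$.* Let $f\in F_j$ with $j\ge3$. Since $F_j\vee\mathbb R^n\subset W_{j-1}\subset W_j$, we have $Y_{j-1}f=Y_jf=0$. Therefore $f$ is orthogonal to $a_j=Y_{j-1}e_{j-1}$ and to $a_{j+1}=Y_je_j$. It follows that $\Gamma_jf=0$. For $j<3$ this is trivial, as $F_j=\{0\}$.

Thus $Z_{j+3}=Z_j+\Gamma_j$ agrees with $Z_j$ on $F_j$ and has norm at most $2\eta$ on $F_j^\perp$. By induction, $F_j\subset F_{j+3}$ and $\|Z_{j+3}\|\le2\eta$. This proves $\|B_{j+1}-I\|\le6\eta=1/10$.

Since $\Gamma_i\perp Z_i$ at every step, we also have $\|Z_i\|_F^2\le\eta^2i/3$, and so $\dim F_i\le i/3$. The sum of $F_0,\dots,F_{j+2}$ equals $F_j+F_{j+1}+F_{j+2}$, whence
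$$\dim W_{j+1}\le q+2(j+1)n .$$
This estimate uses only the steps before $j$. For $j<6k$ it is at most $13c_1n^2$. So (B) applies if $c_1=\theta^2/832$, and the induction is complete.

*The two matrices.* Each step answers at least one round, unless the method has finished. If it has not finished after step $j$, then $X_{j+1}$ and the next list together contain more than $n/8$ functionals. These groups of requests are disjoint for different $j$. By (15), the method has therefore finished after $k$ steps. Hence $M=M_{3k-1}$ and $M'=M_{6k-1}$ produce the same answers.

Let $l\in\{3k,6k\}$ and $B=B_{l-1}$. The vectors $B^{1/2}e_i$, $i<l$, are orthonormal. In this basis $B^{-1/2}M_{l-1}B^{-1/2}$ is the tridiagonal matrix with all three diagonals equal to $1$, and on the orthogonal complement it is the identity. The tridiagonal matrix has the eigenvalues
$$1+2\cos\frac{\pi i}{l+1},\qquad 1\le i\le l .$$
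Since $l+1$ is not divisible by $3$, their moduli lie between $c/l$ and $3$. This gives the bounds on $M,M'$ and their inverses.

Finally, $M_{l-1}e_i=a_{i-1}+a_i+a_{i+1}$, with $a_{-1}$ and $a_l$ omitted. As $a_0=b$, telescoping gives
$$M_{l-1}^{-1}b=\sum_{0\le i<l/3}(e_{3i+1}-e_{3i+2}).$$
The remaining assertions follow from (16) with $j=6k-1$. ∎

**Theorem 3** *Assume (6), and let $0<\nu\le1/2$ and $K>0$. Then for all $R\ge1$,*
$$N^{\rm det}(\delta,R)\ge cN_*(\delta,R).$$
*If in addition (3) holds, $r\ne s$, and $K$ is sufficiently large, then $N^{\rm det}(\delta,R)\sim N_*(\delta,R)$ uniformly in $R$.*

*Proof.* Define $\Lambda$ by $\rho(\Lambda/C_3)^\mu=9K$. For an integer $k\ge1$ put
$$\beta=\Lambda kh,\qquad n=\lfloor(c_0/(4\beta))^{1/p}\rfloor .$$
If $k\le k_*:=\lfloor c\,h^{-1/(p+1)}\rfloor$ with $c$ small enough, then $n\sim(kh)^{-1/p}$ and $k\le c_1n$.

Let a method of cost $q$ satisfy (7) on the whole class. Give it the data $y^\delta=\beta\tau b$, where $b\in U_n$ is a unit vector and $\tau=3Kh^\mu/\sqrt k$.

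Suppose that Lemma 4 applies. The operators $\beta M$ and $\beta M'$ satisfy the first condition in (4), and their nonzero singular values are at least $\Lambda h/C_3$. The solutions $\tau M^{-1}b$ and $\tau M'^{-1}b$ have norm at most $9Kh^\mu$, so they satisfy the source condition. Their distance is at least $3Kh^\mu$. The method returns the same element for both, contradicting (7).

Hence either $q>c_1n^2$, or both $R>k$ and $q>kn/8$. In either case $q>kn/8$. Taking $k=1$ and $k=k_*$ gives
$$q\ge ch^{-1/p},\qquad q\ge ch^{-2/(p+1)}.$$
If $R\le k_*$, the choice $k=R$ gives $q\ge c(Rh)^{-2/p}$. If $R>k_*$, this term is already $O(h^{-2/(p+1)})$. The last assertion follows from Theorem 1. ∎

## 6 Complexity of randomized adaptive discretization

Against a randomized method, the distribution of the operator must be fixed in advance. We use the Gaussian model

$$b=Gx+\sigma\xi,\qquad x\sim N(0,n^{-1}I_n),\quad\xi\sim N(0,I_n),\quad\sigma>0. \tag{17}$$

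Here $G$ is an $n\times n$ matrix with independent standard normal entries, and $G,x,\xi$ are independent.

For iterations built from matrix-vector products, asymptotic error bounds in such models are proved in [1] by reduction to approximate message passing. To admit large lists of general functionals, we instead follow the posterior Fisher information, the quantity in the van Trees inequality [16], from one round to the next.

**Lemma 5** *Let $n\ge3$. Let a possibly randomized method receive $b$, request at most $q$ linear functionals of $G$ in at most $R$ rounds, and return $\hat x$. Then*
$$(n-2)^2\,\mathbb E|x-\hat x|^{-2}\le n^2+(R+1)\big(n^2+\sigma^{-2}(2q+3n)\big). \tag{18}$$

*Proof.* By conditioning on its random choices, we may assume that the method is deterministic. Let $\mathcal F_t$ be generated by $b$ and the answers of the first $t$ rounds, and let $\mathcal F_{-1}$ be trivial. Let $\pi_t$ be the conditional density of $x$ given $\mathcal F_t$, and put
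$$J_t=\mathbb E|\nabla\log\pi_t(x)|^2,\qquad\text{so that }J_{-1}=n^2 .$$

We use the following elementary fact. A standard Gaussian vector, conditioned on the values of successively chosen linear functionals, is a standard Gaussian on the resulting affine subspace. This follows by orthonormalizing the functionals and conditioning on one at a time.

*The posterior density.* Fix $t\ge0$. Let $\Pi$ be the orthogonal projection onto the matrices annihilated by all functionals of the first $t$ rounds, and put $G_t=(I-\Pi)G$. The projection $\Pi$ is already determined by $\mathcal F_{t-1}$. For $w\in\mathbb R^n$ define
$$C_w:\mathbb R^{n\times n}\to\mathbb R^n,\quad C_wX=(\Pi X)w,\qquad\Sigma=\Sigma(x)=\sigma^2I+C_xC_x^* .$$
In the joint density of $(x,G,b)$, keep $b$ fixed and integrate over the unobserved part of $G$. This yields
$$\pi_t(x)\propto\exp\big(-\tfrac n2|x|^2-\phi(x)-\psi(x)\big),$$
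where
$$\phi=\tfrac12\log\det\Sigma,\qquad\psi=\tfrac12\big(b-G_tx,\Sigma^{-1}(b-G_tx)\big).$$
The densities have Gaussian tails, and the derivatives of $\phi,\psi$ grow at most polynomially. We may therefore integrate by parts, which gives
$$J_t=n^2+\mathbb E\Delta\phi(x)+\mathbb E\Delta\psi(x). \tag{19}$$

*The term $\psi$.* We have
$$\psi(x)=\min_{X\in\operatorname{range}\Pi}\Big\{\tfrac12\|X\|_F^2+\tfrac1{2\sigma^2}|b-(G_t+X)x|^2\Big\}.$$
At the minimizer, $G_t+X$ equals $\bar G=\mathbb E[G\mid x,\mathcal F_t]$. Keeping this $X$ fixed gives a quadratic function that majorizes $\psi$ and touches it at $x$. Hence $\Delta\psi(x)\le\sigma^{-2}\|\bar G\|_F^2$.

Given $x$, the standard Gaussian vector $(G,\xi)$ has been observed through at most $n+q$ linear functionals. Its total variance has thus dropped by at most $n+q$, and this bounds the second moment of its conditional mean. Consequently,
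$$\mathbb E\Delta\psi(x)\le\sigma^{-2}(n+q). \tag{20}$$

*The term $\phi$.* For a unit vector $w$ we have $C_wC_w^*\le I$ and $\partial_w\phi=\operatorname{tr}(\Sigma^{-1}C_xC_w^*)$. Since $\operatorname{tr}(\Sigma^{-1}C_xC_x^*)\le n$, the Cauchy-Schwarz inequality gives
$$|\nabla\phi|^2\le n\operatorname{tr}\Sigma^{-1}.$$
A second differentiation gives
$$\begin{aligned}\partial_w^2\phi&=\operatorname{tr}(\Sigma^{-1}C_wC_w^*)-\tfrac12\|\Sigma^{-1/2}(C_xC_w^*+C_wC_x^*)\Sigma^{-1/2}\|_F^2\\&\ge\operatorname{tr}\Sigma^{-1}-\sigma^{-2}\operatorname{tr}(I-C_wC_w^*)-2\sigma^{-2}\|\Sigma^{-1/2}C_xC_w^*\|_F^2 .\end{aligned}$$
Let $w$ run through an orthonormal basis. Then $\sum_wC_w^*C_w=\Pi$, and therefore
$$\sum_w\operatorname{tr}(I-C_wC_w^*)=n^2-\operatorname{rank}\Pi\le q,\qquad\sum_w\|\Sigma^{-1/2}C_xC_w^*\|_F^2=\operatorname{tr}(\Sigma^{-1}C_xC_x^*)\le n .$$
It follows that
$$|\nabla\phi|^2-\Delta\phi\le\sigma^{-2}(q+2n). \tag{21}$$

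*The recursion.* The function $\phi$ is determined by $\mathcal F_{t-1}$, so we can integrate by parts against the preceding posterior:
$$0\le\mathbb E|\nabla\log\pi_{t-1}(x)+\nabla\phi(x)|^2=J_{t-1}-2\,\mathbb E\Delta\phi(x)+\mathbb E|\nabla\phi(x)|^2 .$$
By (21), $\mathbb E\Delta\phi(x)\le J_{t-1}+\sigma^{-2}(q+2n)$. Together with (19) and (20), this gives
$$J_t\le J_{t-1}+n^2+\sigma^{-2}(2q+3n).$$
Finally, Hardy's inequality states that
$$(n-2)^2\int_{\mathbb R^n}\frac{f(x)^2}{|x-\hat x|^{2}}\,dx\le4\int_{\mathbb R^n}|\nabla f|^2\,dx,\qquad f\in W_2^1(\mathbb R^n).$$
Applied to $f=\sqrt{\pi_R}$, it bounds the left side of (18) by $J_R$. ∎

**Theorem 4** *Assume (6), and let $0<\nu\le1/2$ and $K>0$. There is $c>0$ such that for $1\le R\le c\,h^{-s/(3r+s)}$,*
$$N^{\rm ran}(\delta,R)\ge cR^{-2}(Rh)^{-2s/r}.$$

*Proof.* We first record a bound on the small singular values of $G$:
$$F(t):=\frac1n\mathbb E\operatorname{tr}\,t^2(t^2I+G^TG/n)^{-1}\le2t+\frac2n,\qquad t>0. \tag{22}$$
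Put $m=\lceil tn\rceil+1$. If $m\ge n$, the bound is trivial. Otherwise delete $m$ columns of $G$ to obtain $G'$. The inverse Wishart mean is $\mathbb E(G'^TG')^{-1}=(m-1)^{-1}I$. Interlacing then gives $nF(t)\le m+t^2n^2/(m-1)$, which proves (22).

Put $\epsilon=1/200$ and $\sigma=\epsilon^2/R$. Define $\Lambda$ by $\rho\Lambda^\mu\epsilon=K$, and set $\beta=\Lambda h/\sigma$. Let $n$ be the largest integer with $4\beta\le c_0(2n)^{-p}$. For $c$ small enough, the restriction on $R$ ensures
$$n\sim(Rh)^{-1/p},\qquad n\ge14R/\sigma^2. \tag{23}$$

In the model (17), let
$$M=[\,n^{-1/2}G,\ \sigma I\,],\qquad\zeta=(x,n^{-1/2}\xi)\sim N(0,n^{-1}I_{2n}),$$
so that $M\zeta=n^{-1/2}b$. The $n$ singular values of $M$ are at least $\sigma$. Let $\bar\zeta$ be the orthogonal projection of $\zeta$ onto the range of $M^T$, and let $\bar x$ consist of its first $n$ coordinates. Given $G$, the covariance of $x-\bar x$ is $n^{-1}\sigma^2(\sigma^2I+G^TG/n)^{-1}$. Thus
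$$\mathbb E|x-\bar x|^2=F(\sigma)\le4\sigma .$$

Using the Chebyshev polynomial $T_{2R+1}$, define a polynomial $P$ of degree $R$ by
$$P(t^2)=(-1)^R\frac{T_{2R+1}(t/4)}{(2R+1)\,t/4}.$$
Then $P(0)=1$ and $|P(t^2)|\le\min\{1,2/(Rt)\}$ for $0<t\le4$. Put $e=P(M^TM)\bar\zeta$, which lies in the range of $M^T$. Both $\bar\zeta-e$ and $Me$ can be computed from $b$ in a total of $2R$ rounds, each with $n$ functionals of $G$. By (22),
$$\mathbb E\big[|e|^2\,1_{\{\|M\|\le4\}}\big]\le2F(2/R)\le12/R .$$
Markov's inequality and the standard bound $\mathbb P(\|G\|>3\sqrt n)\le e^{-n/2}$ now show that, with probability at least $0.7$,
$$\|M\|\le4,\qquad|e|\le11R^{-1/2},\qquad|x-\bar x|\le7\epsilon R^{-1/2}. \tag{24}$$

Pad $M$ with zero rows, and put
$$A=\beta M,\qquad x^\dagger=\tau e,\qquad\tau=\rho(\Lambda h)^\mu\sqrt R/11 .$$
The nonzero singular values of $A$ are at least $\Lambda h$. Hence on the event (24) this equation belongs to $\Phi^{r,\nu}_{\gamma,\rho}$.

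Take a method admissible for $N^{\rm ran}(\delta,R)$, of cost $q$, and run it with the exact data $\beta\tau Me$. Each functional it requests is an affine functional of $G$. Projecting its output onto $U_{2n}$ and dividing by $\tau$, we obtain a vector $\hat e$. With probability at least $0.35$, both (24) and
$$|\hat e-e|\le Kh^\mu/\tau=11\epsilon R^{-1/2}$$
hold. Let $\hat x$ consist of the first $n$ coordinates of $\bar\zeta-e+\hat e$. On this event $|x-\hat x|\le18\epsilon R^{-1/2}$, and so
$$\mathbb E|x-\hat x|^{-2}\ge0.35\,(18\epsilon)^{-2}R>36R .$$

The whole procedure uses at most $3R$ rounds and $q+2Rn$ functionals. If $2q+4Rn+3n\le\sigma^2n^2$, Lemma 5 would bound the same expectation by $9Rn^2/(n-2)^2\le36R$. Hence $2q+7Rn>\sigma^2n^2$. By (23), $q\ge\sigma^2n^2/4$, which is the assertion. ∎

## 7 Example

Let $H=L_2(0,1)$ and $H^r=W_2^2(0,1)$, with piecewise linear spaces $V_j$, so that $r=2$ and $s=1$. The Green's operator used as a test problem in [6] has this smoothness. For $\nu=1/2$, the worst-case counts over the class are as follows.

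| Method | Rounds | Scalar products |
|---|---|---|
| Full matrix, level fixed for all $\nu$ [6, 13] | $1$ | $O(\delta^{-1})$ |
| Adaptive hyperbolic cross, $\nu$ unknown [6] | $O(\log\delta^{-1})$ | $O(\delta^{-3/4}\log^{5/2}\delta^{-1})$ |
| Best method, deterministic or randomized, $\nu$ known | bounded | $\sim\delta^{-1/2}$ |
| Best deterministic method, $\nu$ known | $R\le\delta^{-1/6}$ | $\sim\delta^{-1/2}/R$ |
| Best deterministic method, $\nu$ known | $R\ge\delta^{-1/6}$ | $\sim\delta^{-1/3}$ |
| Theorem 2, $\nu$ unknown, with probability $1-\delta$ | $O(\delta^{-1/6})$ | $O(\delta^{-1/3})$ |

For optimal deterministic methods, the product of the number of rounds and the number of scalar products keeps the order $\delta^{-1/2}$ until $R$ reaches $\delta^{-1/6}$. Further rounds do not improve the order.
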